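# A short proof of the Bayesian boosting theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nock and Sebban (Pattern Recognition Letters 22 (2001) 413–419) bounded the amount by which the training error of AdaBoost exceeds the Bayes risk of the sample. We prove their theorem by a single four-step chain, obtained by replacing each label with its average over identical observations. The middle term of the chain is a sharper bound, which we illustrate in the setting of feature selection.

*Keywords:* Boosting; Bayes risk; Training error; Convexity

## 1. Introduction

A boosting algorithm turns a sequence of rough classifiers into an accurate one by taking a vote. The first such algorithm was given by Schapire (1990), and the best known is AdaBoost (Freund and Schapire, 1997). Schapire and Singer (1998) bounded its training error by the product of its normalization factors. Their argument rests on one remark: a vote $f$ can misclassify a label $y$ only if $\mathrm{e}^{-yf}\geqslant 1$.

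When identical observations carry different labels, some errors are unavoidable. Nock and Sebban (2001, Theorem 2) gave a bound that separates these from the others. Their proof, the only one of this statement that we know in print, builds an auxiliary sample of representatives with majority labels. It then proves a separate inequality for each wrongly classified representative, and returns to the original sample through double sums. Among later results, Nock and Nielsen (2007) include the Bayes risk in a margin bound for a different algorithm, and Mao et al. (2024) allow observation-dependent factors in general comparisons of excess risks.

This note shows that the remark of Schapire and Singer gives the theorem directly when it is applied to the *mean label* of an observation. The ingredients are classical. Expressing the excess error through the mean label is textbook material (Devroye et al., 1996, Chapter 2), and the convexity step below appears in the study of convex losses by Bartlett et al. (2006); see also Zhang (2004). Our contribution is their arrangement into one chain, and the sharper bound that this exposes. No cited result is used in the proofs.

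## 2. Boosting with mean labels

Let $(x_1,y_1),\dots,(x_m,y_m)$ be examples in $X\times\{-1,+1\}$, with repetitions allowed. We write $\mathbf E$ for the uniform average over these $m$ examples, and $\mathbf E_D$ for the average under a distribution $D$ on them. If an observation $x$ of the sample occurs $n^+(x)$ times with label $+1$ and $n^-(x)$ times with label $-1$, put

$$\mu(x)=\frac{n^+(x)-n^-(x)}{n^+(x)+n^-(x)},\qquad \delta(x)=|\mu(x)|.$$

Thus $\mu(x)$ is the mean label at $x$. We usually omit the argument $x$. The error of a classifier $G:X\to\{-1,+1\}$ is the fraction of indices $i$ with $G(x_i)\neq y_i$. The least error of any classifier, the Bayes risk of the sample, is denoted by $\epsilon^*$.

Fig. 1 recalls the algorithm. The hypotheses $h_t$ and coefficients $\alpha_t$ are arbitrary. Where $f(x)=0$, the value $H(x)$ may be either class. We denote the error of $H$ by $\epsilon$.

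> Start from $D_1(i)=1/m$.
>
> For $t=1,\dots,T$, choose $h_t:X\to\mathbb R$ and $\alpha_t\in\mathbb R$, and set
> $$D_{t+1}(i)=D_t(i)\,\mathrm e^{-\alpha_t y_i h_t(x_i)}/Z_t,$$
> where $Z_t$ makes the weights sum to 1.
>
> Output $H=\operatorname{sign} f$, where $f=\sum_{t=1}^T\alpha_t h_t$.

Fig. 1. AdaBoost. For $h_t$ with values in $[-1,1]$, the usual coefficient is $\alpha_t=\frac12\ln\frac{1+r_t}{1-r_t}$ with $r_t=\mathbf E_{D_t}[yh_t]$.

The classical bound is quoted for comparison only.

**Theorem 1** (Schapire and Singer, 1998). *The output of Fig. 1 satisfies $\epsilon\leqslant\prod_t Z_t$.*

**Theorem 2** (Nock and Sebban, 2001). *The output of Fig. 1 satisfies*

$$\epsilon\leqslant\Big(\prod_t Z_t\Big)\,\mathbf E_{D_{T+1}}[\delta]+\epsilon^*.$$

**Proof.** A classifier $G$ has error $\frac12\mathbf E[1-yG]=\frac12\mathbf E[1-\mu G]$, whose minimum is $\epsilon^*=\frac12\mathbf E[1-\delta]$. Hence

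$$\epsilon-\epsilon^*=\mathbf E\Big[\frac{\delta-\mu H}{2}\Big]\leqslant\mathbf E\big[\delta\,\mathrm e^{-\mu f}\big]\leqslant\mathbf E\big[\delta\,\mathrm e^{-yf}\big]=\Big(\prod_t Z_t\Big)\,\mathbf E_{D_{T+1}}[\delta].\tag{1}$$

The first inequality holds because $(\delta-\mu H)/2$ vanishes when $\mu f>0$ and never exceeds $\delta$. The second is the convexity of the exponential, since at each observation $\mu f$ is the average of $yf$. The last equality follows by multiplying the updates, which gives $D_{T+1}(i)\prod_tZ_t=\mathrm e^{-y_if(x_i)}/m$. □

The proof needs no auxiliary sample, no majority label and no separation of majority from minority examples. It also dispenses with the central lemma of the original proof (inequality (2) there), which says that the average of $\mathrm e^{-yf}$ is at least 1 wherever $H$ disagrees with the majority.

One could instead shorten the original proof by combining the excess-risk formula of Devroye et al. (1996) with the calculation, by Bartlett et al. (2006), of the least convex loss of a wrongly signed vote. The saving over that route is smaller, since the ingredients are shared. That route still introduces the Bayes rule and proves the same lemma, whereas (1) applies convexity to all observations at once, with no condition on the sign of the vote.

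It matters for the statement that $H$ always outputs a class, as the original proof also assumes. If a zero vote counted as an error on both labels, then one observation with two opposite labels and $f=0$ would give $\epsilon=1$, $\epsilon^*=1/2$ and $\delta=0$.

The convergence rate that Nock and Sebban derive from their theorem can also be read from (1). If $\delta$ vanishes on the whole sample, every classifier is optimal. Otherwise, define

$$D'_t(i)=\frac{D_t(i)\,\delta(x_i)}{\mathbf E_{D_t}[\delta]},\qquad r'_t=\mathbf E_{D'_t}[yh_t].$$

**Theorem 3** (after Nock and Sebban, 2001). *Suppose that, for every $t$, $h_t$ takes values in $[-1,1]$, $|r'_t|<1$ and $\alpha_t=\frac12\ln\frac{1+r'_t}{1-r'_t}$. Then*

$$\epsilon\leqslant\mathbf E[\delta]\prod_{t=1}^T\sqrt{1-(r'_t)^2}+\epsilon^*.$$

**Proof.** Put $f_t=\sum_{s\leqslant t}\alpha_sh_s$ and $\Phi_t=\mathbf E[\delta\,\mathrm e^{-yf_t}]$. Then $\Phi_0=\mathbf E[\delta]$, and $\epsilon-\epsilon^*\leqslant\Phi_T$ by (1). The distribution $D'_t$ is proportional to $\delta\,\mathrm e^{-yf_{t-1}}$. Bounding $u\mapsto\mathrm e^{-\alpha_tu}$ by its chord on $[-1,1]$, as Schapire and Singer (1998) do, we get

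$$\frac{\Phi_t}{\Phi_{t-1}}=\mathbf E_{D'_t}\big[\mathrm e^{-\alpha_tyh_t}\big]\leqslant\frac{1+r'_t}{2}\,\mathrm e^{-\alpha_t}+\frac{1-r'_t}{2}\,\mathrm e^{\alpha_t}=\sqrt{1-(r'_t)^2}.$$

Multiplying over $t$ gives the result. □

Their form of the rate follows from $\mathbf E[\delta]\leqslant1$. With more than two classes, Theorems 2 and 3 apply unchanged to each one-against-all problem.

## 3. An application

Discarding features merges observations, so conflicting labels are common in feature selection. This was the motivation for Theorem 2. In this setting the middle term of (1) gives the sharper bound

$$\epsilon\leqslant\mathbf E\big[\delta\,\mathrm e^{-\mu f}\big]+\epsilon^*.\tag{2}$$

By strict convexity, (2) strictly improves on Theorem 2 as soon as one observation has $0<\delta<1$ and $f\neq0$.

Moreover, the bound of Theorem 2 cannot in general approach $\epsilon^*$. The inequality between arithmetic and geometric means gives, for every vote $f$,

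$$\mathbf E\big[\delta\,\mathrm e^{-yf}\big]=\mathbf E\Big[\delta\Big(\frac{1+\mu}{2}\,\mathrm e^{-f}+\frac{1-\mu}{2}\,\mathrm e^{f}\Big)\Big]\geqslant\mathbf E\big[\delta\sqrt{1-\delta^2}\big].$$

The right-hand side is positive whenever some observation has $0<\delta<1$. In contrast, if $\mu f>0$ wherever $\mu\neq0$, then the bound (2) for the vote $\lambda f$ tends to $\epsilon^*$ as $\lambda\to+\infty$.

For example, suppose that a single feature $x\in\{-1,+1\}$ is retained, and that for each of its values nine examples in ten have $y=x$. Then $\mu=0.8x$ and $\epsilon^*=0.1$. One round of AdaBoost with $h_1(x)=x$ produces $f=x\ln3$. Theorem 1 bounds the error by $0.60$. Theorem 2 bounds it by $0.58$, and can do no better for any vote. Inequality (2) gives $0.1+0.8\cdot3^{-0.8}<0.44$, and rescaling $f$, which does not change $H$, brings this arbitrarily close to the true error $0.1$.
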